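# Removing the Full-Width Activation: Sharp Error Floors for Stable Low-Rank Networks on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

CoLA (Liu et al., 2025) moves the nonlinearity of a transformer MLP from its wide hidden layer into low-rank bottlenecks. Its authors leave open what is lost when the wide activation is removed. We answer this for Gaussian inputs and a random target MLP with $m\le d^2/\log^4 d$ neurons and $d$-dimensional input and output.

The approximating network may have any depth and any number of weights. It must be *stable*, meaning that its units vary smoothly with the input relative to the noise they tolerate. With $o(m)$ activation units, such a network recovers only the affine part of the target if it is ungated, and only the part of Hermite degree at most two if it is gated. Going a fixed amount below these floors takes $\Omega(m)$ units, hence $\Omega(m/r)$ blocks of rank $r$. For GELU and SiLU, the floors and the unit count are both attained. For exact representation by SiLU networks we drop stability and show that at least $m$ units are needed.

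## 1 Introduction

Low-rank pre-training saves computation by passing each linear map through a narrow bottleneck. CoLA (Liu et al., 2025) replaces $\mathbf Wx$ by $\mathbf B\sigma(\mathbf Ax)$. In its default large-scale configuration it also deletes the activation in the wide hidden layer of the MLP, so that only an element-wise product, the gate, acts nonlinearly at that width. A block of rank $r$ and hidden width $m$ then has order $mr$ weights but only order $r$ activation units.

**Motivation:** The evidence on this deletion is mixed. In BERT, whose MLP has no gate, Liu et al. report that it raises the first-phase loss from 1.403 to 1.579. Adding a gate repairs the model about as well as restoring the activation. In LLaMA, keeping the activation helps at 60M and 130M parameters but not at 350M. Their analysis covers the case where the activation is kept, and they name the other case as future work. The underlying question is whether depth, gating and a large number of weights can substitute for activation units.

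**Limitations of existing theory:** Rank arguments stop working once the network has more units than the target has outputs. Parameter counting stops near $\sqrt{md}$ units for an ungated network, because $N$ units can carry about $N^2$ weights. For a gated network it gives essentially nothing, since one block already has as many weights as the target. Standard depth separations bound shallow networks and do not rule out recovery by later blocks.

**Contributions:** All approximation results concern Gaussian inputs and networks acting on one token.

- We prove a lower bound with no explicit dependence on depth or on the number of weights. Each smooth unit operating at a fixed noise level replaces at most $O(1)$ neurons of an incoherent target, beyond a polynomial part that is available without any units (Theorem 3.3).
- We identify that part. It has degree one without a gate and degree two with one. This gives sharp error floors for random GELU and SiLU targets, including SwiGLU (Corollary 3.4, Proposition 3.5).
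- We prove that exact representation of a generic $m$-neuron SiLU layer needs $m$ SiLU units, with arbitrary weights and unlimited additions and multiplications (Theorem 3.6).

| Approximating network | Activation units | Best squared error, as a share of the variance |
|---|---|---|
| No gate, no wide activation | $o(m)$ | 27.7% |
| Gate, no wide activation | $o(m)$ | 1.8% |
| Wide activation kept | $m+O(d)$ | 0 |

*Table 1: Limiting errors of stable networks for a random GELU MLP with $d\ll m\le d^2/\log^4d$.*

## 2 Related Work

**Model Compression.** Liu et al. (2025) compare one nonlinear bottleneck with one linear bottleneck. Zhang and Saab (2025) prove recovery guarantees for layer-wise low-rank compression. Wang et al. (2026) compress analytic networks to widths controlled by the input dimension and the accuracy. Vardi et al. (2022) trade width for depth with little increase in parameters. We instead bound the number of units from below.

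**Gated MLPs.** Shazeer (2020) found gates without an activation to be competitive, and Belrose and Rigg (2025) compute polynomial approximations of MLPs. Arefin et al. (2026) analyze MLP blocks through tensor rank.

**Lower Bounds.** Separations from shallow networks were proved by Eldan and Shamir (2016) and Daniely (2017), and by Bruna (2026) using flattenings of Hermite tensors. Ghorbani et al. (2021) obtain polynomial error floors for linearized networks. Counting bounds for deep networks follow from Bartlett et al. (2019). To our knowledge, no earlier bound forces a deep gated network to use a number of units proportional to the target's width at constant error.

Our proofs draw on several known ideas:

- Strassen (1973) showed that depth gives little help in computing quadratic forms.
- Nisan and Wigderson (1997) bounded circuits through partial derivatives.
- Morgenstern (1973) and Raz (2003) obtained stronger bounds by restricting the size of coefficients.
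- Janzamin et al. (2015) extracted weight tensors by integration by parts.
- Maass and Orponen (1998) and Arora et al. (2018) used noise tolerance to limit what a network computes.
- Theorem 3.6 uses the differential-algebraic method going back to Ostrowski (1920).

The new ingredient is a function that is exactly orthogonal to the network's output and is assembled from one small term per unit.

## 3 The Cost of Removing the Full-Width Activation

### 3.1 A Motivating Example

Let $x\sim\mathcal N(0,I_d)$. Write $|\cdot|$ for the Euclidean norm and $\|F\|^2=\mathbb E|F(x)|^2$. Let $\sigma$ be $\ell$-Lipschitz, with Hermite expansion $\sigma=\sum_k c_k\mathrm{He}_k$, and put
$$e_q=\sum_{k>q}k!\,c_k^2 .$$
We consider two targets, built from unit vectors $u_i,w_i,w_i'\in\mathbb R^d$ with $w_i'\perp w_i$:
$$f(x)=\frac1{\sqrt m}\sum_{i=1}^m u_i\,\sigma(w_i\cdot x)\qquad\text{(plain)},$$
$$f(x)=\frac1{\sqrt m}\sum_{i=1}^m u_i\,\sigma(w_i\cdot x)(w_i'\cdot x)\qquad\text{(GLU)}.$$
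Here $d$ is the rank of the activations entering and leaving the MLP, and the model width may be larger. We write $f_{>q}$ for the part of $f$ of Hermite degree above $q$.

Replacing $\sigma$ by an affine function loses $e_1$ per neuron of the plain target. A gate can also form $(w_i\cdot x)^2$, which reduces the loss to $e_2$. For GELU,
$$e_1=\tfrac1{12}+\tfrac1{2\sqrt3\pi}-\tfrac1{4\pi}\approx0.0956,\qquad e_2=e_1-\tfrac9{32\pi}\approx0.0061,$$
out of a variance $e_1+\frac14$. We will show that redesigning all the weights and stacking further blocks does not improve on these substitutions, as long as the network is stable and has $o(m)$ units.

### 3.2 Networks of Bottleneck Units

A **network of degree $q\in\{1,2\}$ with $N$ units** has state $y=(x,h_1,\dots,h_N)$ and output $F\in\mathbb R^d$ given by
$$h_j=\varphi_j\big(p_j(x,h_1,\dots,h_{j-1})\big)+\eta_j,\qquad F=p_{\rm out}(y). \tag{1}$$
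The $p_j$ and $p_{\rm out}$ are arbitrary polynomials of degree at most $q$. Each $\varphi_j$ is a $C^3$ function whose derivatives grow at most polynomially. All of these may depend on the target.

In a *noise-free* network $\eta=0$. In a *noisy* network $\eta_j=\tau_j\xi_j$, where $\tau_j>0$ and the $\xi_j$ are independent standard Gaussians, independent of $x$. This models finite precision. The error is $\mathcal E=\mathbb E|f-F|^2$, averaged over input and noise.

We make two remarks.

- Residual stacks of ungated CoLA layers without normalization have degree one.
- A stack of $L$ gated CoLA blocks of rank $r$ without the wide activation has degree two and $N=O(Lr)$, whatever its hidden width. Indeed, $\mathbf A_{\rm down}[(\mathbf B_{\rm gate}h)\odot(\mathbf B_{\rm up}h')]$ is quadratic in the units. RMS normalization adds one unit, whose pre-activation is a mean square, and keeps the degree at two.

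**Stability.** Below, $\nabla$ differentiates in $x$ with $\eta$ fixed. Let $J=\partial y/\partial x$, and let $Q_j$ be the constant Hessian of the polynomial $p_j$. Define
$$g_j=\nabla\,[p_j(y)],\qquad K_j=J^\top Q_jJ .$$
Thus $g_j$ is the input gradient of the pre-activation, and $K_j$ is the curvature created by its gate. In degree one, $K_j=0$. The **roughness** of unit $j$ is $R_j=\mathbb E[b_j^2\rho_j^6]$, where
$$b_j=\max_{1\le k\le3}|\varphi_j^{(k)}(p_j)|,\qquad \rho_j=1+\max\{|g_j|,\|\nabla g_j\|_F,\|K_j\|_F,\|\nabla K_j\|_F\}.$$
Let $v_j=\partial F/\partial\eta_j\in\mathbb R^d$ be the sensitivity of the output to unit $j$. The **budget** of the network is
$$\mathcal B=\sum_j\frac{R_j}{\tau_j^2}\quad\text{(noisy)},\qquad \mathcal B=\Big(\sum_j\mathbb E|v_j|^2\Big)\sum_jR_j\quad\text{(noise-free)}.$$
The network is **$\Lambda$-stable** if $\mathcal B\le\Lambda N$. In the noisy case this is a condition on the forward pass alone. In the noise-free case, the first factor measures how much small independent rounding errors are amplified.

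Some such condition is necessary. With unrestricted $\varphi_j$, one can use $d$ units to write the grid cell containing $x$ into the digits of one number, and $d$ more as lookup tables. This approximates any target with $2d$ units, in the spirit of Kolmogorov (1957).

### 3.3 Theoretical Analysis

Throughout, $C$ is an absolute constant, and $C_\sigma,c_\sigma>0$ depend only on $\sigma$. Proofs are in Appendix A. We first note that spectral bounds imply bounded roughness.

**Proposition 3.1.** *Suppose that at a point $(x,\eta)$ the number $\beta\ge1$ bounds all $b_j$, the operator norms of $\partial y/\partial(x,\eta)$ and $\partial(p_1,\dots,p_N)/\partial y$, and $\|\sum_ja_jQ_j\|_F$ for every unit vector $a$. Then $\rho_j\le5\beta^8$ for all $j$ at that point.*

For example, an ungated GELU network of fixed depth with weight matrices of bounded spectral norm has $R_j=O(1)$.

We call the target **$\kappa$-incoherent** if the following hold.

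1. The families $\{u_iw_i^\top\}$ and $\{w_iw_i^\top-I/d\}$ each have a Gram matrix of operator norm at most $\kappa$.
2. For a GLU target, so do $\{u_iw_i'^\top\}$ and $\{\mathrm{Sym}(w_iw_i'^\top)\}$.
3. For a plain target, $|\sum_iu_i(w_i\cdot g)^2|\le\kappa|g|^2$ for all $g$.

Here $\mathrm{Sym}$ averages over permutations of the indices, and necessarily $\kappa\ge1$. For a GLU target we always take $q=2$, which includes networks of degree one. Define the **floor**
$$e_\star=e_q\quad\text{(plain)},\qquad e_\star=e_1\quad\text{(GLU)}.$$
In a *random* target, the $u_i$ and the orthonormal pairs $(w_i,w_i')$ are independent and uniform.

**Proposition 3.2.** *Let $d\to\infty$ and $m\le d^2/\log^4d$. With probability tending to one, a random target is $C$-incoherent and $\|f_{>q}\|^2=e_\star+o(1)$.*

Our main result holds for every incoherent target, in every dimension.

**Theorem 3.3.** *Let $f$ be $\kappa$-incoherent with $m\le d^2$. Every noisy network of degree $q$ satisfies*
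$$\mathcal E\ \ge\ \|f_{>q}\|^2-C\kappa^2\ell^2\,\frac{\mathcal B}{m}-\frac{C\kappa\ell^2}{d}.$$
*Every noise-free network of degree $q$ satisfies*
$$\mathcal E\ \ge\ \|f_{>q}\|^2-C\kappa\ell\sqrt{\frac{\mathcal B}{m}}-\frac{C\kappa\ell^2}{d}.$$

Combining this with Proposition 3.2 gives the following.

**Corollary 3.4.** *Let $d\to\infty$ and $m\le d^2/\log^4d$. With probability tending to one over a random target, all $\Lambda$-stable noisy networks of degree $q$ with $N$ units satisfy*
$$\mathcal E\ge e_\star-C_\sigma\Lambda N/m-o(1).$$
*For noise-free networks the same holds with $\sqrt{\Lambda N/m}$ in place of $\Lambda N/m$.*

Both the floor and the linear dependence on $N/m$ in the noisy bound are attained.

**Proposition 3.5.** *Let $\sigma$ be GELU or SiLU, let the target be random, and let all $\tau_j=\tau\in(0,1]$. In expectation over the target:*

*(i) For each $N\le m$, some network of degree $q$ with $N$ units has all $R_j\le C$ and $\mathcal E=e_\star-(e_\star-\tau^2)N/m$.*

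*(ii) One CoLA block of rank $2d$, with biases, without the wide activation, and gated if $q=2$, has at most $6d$ units, all $R_j\le C$, and $\mathcal E\le e_\star+C\tau^2$.*

If $d/m\ll\tau^2\ll1$, the block in (ii) has budget $o(m)$ and error $e_\star+o(1)$. It is therefore asymptotically optimal among all networks of degree $q$ and budget $o(m)$, of any depth.

At zero error, the stability condition can be removed for SiLU.

**Theorem 3.6.** *Let $\sigma$ be SiLU, and let $w_1,\dots,w_m$ be linearly independent over $\mathbb Q$, with $m$ arbitrary. Consider a noise-free network (1) in which every $\varphi_j$ is SiLU and the polynomials have arbitrary degrees and coefficients. If $F=f$, for either type of target, then $N\ge m$.*

Random targets with $d\ge2$ satisfy the independence condition almost surely.

### 3.4 Computing Efficiency

Take a random plain GELU or SiLU target with $d\ll m\le d^2/\log^4d$, and require error at most $e_\star/2$.

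- **With the wide activation.** Since $\sigma(t)-\sigma(-t)=t$, a bottleneck of rank $2d$ transmits $d$ coordinates unchanged. One block therefore computes $f$ exactly with $O(md)$ weights.
- **Without it.** A $\Lambda$-stable stack of rank $r$ needs at least $c_\sigma m/(\Lambda r)$ blocks. If the blocks keep hidden width $m$, they contain $\Omega(m^2/\Lambda)$ weights. The depth bound has the right order, because $\lceil m/r\rceil$ residual CoLA layers can evaluate the neurons $r$ at a time.
- **With a smaller dense model.** A $\Lambda$-stable network with $L\ge2$ dense layers of equal width needs width at least $c_\sigma m/(\Lambda L)$, hence $\Omega(m^2/(\Lambda^2L))$ weights.

At fixed depth and stability, a wide low-rank block that keeps its activation is thus cheaper than a uniformly dense network by a factor of order at least $m/d$ on these targets. This is consistent with the weak performance of the scaled-down dense baseline of Liu et al.

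## 4 Conclusions

For incoherent targets on Gaussian inputs, a stable network cannot make up for missing activation units with depth or weights. A gate recovers the quadratic part of the target. Any fixed share of the remainder costs a number of units proportional to the target's width. For a plain GELU layer that remainder is small, which agrees with the ordering of the three BERT variants tested by Liu et al.

## 5 Limitations

The results concern approximation and do not predict pre-training losses. We have not tested whether trained language models are incoherent. The constants are not optimized, and the bounds need not be informative at practical width ratios or precisions. The approximating activations must be smooth, although the target may use ReLU. Attention across tokens is not covered. We do not know whether the constant-error bound holds for SiLU networks without stability, since Theorem 3.6 treats only exact representation.

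## A Proof of Theoretical Results

With the derivatives of $\varphi_j$ evaluated at $p_j$, define the symmetric matrices
$$S_j=\varphi_j''\,g_jg_j^\top+\varphi_j'K_j,\qquad S_j^\ast=\varphi_j'''\,g_jg_j^\top+3\varphi_j''K_j .$$
They depend only on $x$ and $\eta_1,\dots,\eta_{j-1}$. The product rule gives
$$\|S_j\|_F+\|\nabla S_j\|_F+|g_j|\,\|S_j^\ast\|_F\le Cb_j\rho_j^3. \tag{2}$$
All network quantities below grow at most polynomially in $(x,\eta)$, which justifies the integrations by parts.

**Proof of Proposition 3.1.** The matrix $G$ with rows $g_j^\top$ has operator norm at most $\beta^2$. Hence $|g_j|\le\beta^2$, and also $\|K_j\|_F\le\beta^3$. For a unit vector $a$,
$$\Big\|\sum_ja_jS_j\Big\|_F\le\|G^\top\mathrm{diag}(a_j\varphi_j'')G\|_F+\Big\|J^\top\Big(\sum_ja_j\varphi_j'Q_j\Big)J\Big\|_F\le2\beta^5 .$$
Apply (8) of Lemma B.1 to the output $z\cdot y$, for a fixed vector $z$. This gives $\|\nabla^2(z\cdot y)\|_F\le2\beta^6|z|$.

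Taking $z$ to be the value of $\partial p_j/\partial y$ at the given point yields $\|\nabla g_j\|_F\le\beta^3+2\beta^7$. Taking $z$ to be each column of $Q_jJ$ yields $\|\nabla K_j\|_F\le4\beta^6\|Q_jJ\|_F\le4\beta^8$. ∎

**Proof of Proposition 3.2.** We use Theorem 5.62 of Vershynin (2012) in the following form. Let $X_1,\dots,X_m$ be independent unit vectors in $\mathbb R^D$, with $D\ge m$ and $\mathbb EX_iX_i^\top=I/D$. Then
$$\mathbb E\|\mathrm{Gram}(X)-I\|_{\rm op}\le C\Big(\log m\cdot\mathbb E\max_i\sum_{k\ne i}\langle X_i,X_k\rangle^2\Big)^{1/2}$$
whenever the right side is at most one.

The families $u_iw_i^\top$ and $u_iw_i'^\top$ meet the hypotheses in $\mathbb R^{d\times d}$. The other two families have constant norms at most one. After normalization they meet the hypotheses in the space of traceless symmetric matrices, on which $O(d)$ acts irreducibly.

Let $\theta$ be the largest absolute inner product between vectors belonging to different neurons. Spherical concentration gives $\mathbb E\theta^4\le C\log^2d/d^2$. In each family, $|\langle X_i,X_k\rangle|\le C(\theta^2+1/d)$. The displayed bound is therefore $O(\sqrt{m\log^3d}/d)=o(1)$. So all the Gram norms are at most 2 with probability tending to one.

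For condition 3, fix $w_1,\dots,w_m$ for which the Gram bound on $\{w_iw_i^\top-I/d\}$ holds. For unit $g$,
$$\sum_i(w_i\cdot g)^4\le2\sum_i\big((w_i\cdot g)^2-1/d\big)^2+2m/d^2\le6 .$$
For fixed unit vectors $v,g,g'$, the sum $\sum_i(u_i\cdot v)(w_i\cdot g)(w_i\cdot g')$ is thus subgaussian in the $u_i$, with variance proxy $C/d$. Take a union bound over three $\frac16$-nets of size at most $13^d$. This bounds the trilinear form by $C$ on the nets, and by $2C$ on all unit vectors, with probability at least $1-e^{-d}$.

Finally, $\|f_{>q}\|^2=m^{-1}\sum_{i,k}(u_i\cdot u_k)H_{ik}$, where $H$ is the Gram matrix of the high-degree parts of the scalar neurons. We have $H_{ii}=e_\star$ and $|H_{ik}|\le e_\star$. Over the $u_i$, this sum has mean $e_\star$ and variance at most $2e_\star^2/d$. ∎

**Proof of Theorem 3.3.** We construct a function $\tilde f(x)$ containing only Hermite degrees above $q$, and vectors $Y_j(x,\eta_1,\dots,\eta_{j-1})$, such that
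$$\|\tilde f-f_{>q}\|^2\le C\kappa\ell^2/d, \tag{3}$$
$$\mathbb E_x[F\cdot\tilde f]=\sum_j\mathbb E_x[v_j\cdot Y_j]\quad\text{for every }\eta, \tag{4}$$
$$\mathbb E|Y_j|^2\le C\kappa^2\ell^2R_j/m. \tag{5}$$
Steps 1–3 treat $q=2$, Step 4 treats $q=1$, and Step 5 concludes.

*Step 1: the test function.* Set
$$\nu=3,\quad T_i=w_i^{\otimes3}-\tfrac3d\,\mathrm{Sym}(I\otimes w_i)\qquad\text{(plain)},$$
$$\nu=2,\quad T_i=\mathrm{Sym}(w_i\otimes w_i\otimes w_i')-\tfrac1d\,\mathrm{Sym}(I\otimes w_i')\qquad\text{(GLU)}.$$
Let $\chi=\sum_{k\ge\nu}c_k\mathrm{He}_{k-\nu}$. By Lemma B.2, $|\chi|,|\chi'|\le C\ell$. Define
$$Z(x)=\frac1{\sqrt m}\sum_i\chi(w_i\cdot x)\,u_i\otimes T_i .$$

For a tensor $A$ of order $n$, let $\mathcal H_n(A)$ be its contraction with the $n$-th Hermite tensor of $x$. Thus $\mathcal H_n(w^{\otimes n})=\mathrm{He}_n(w\cdot x)$ for unit $w$. The function $\mathcal H_n(A)$ depends only on $\mathrm{Sym}\,A$, and $\|\mathcal H_n(A)\|^2\le n!\,\|A\|_F^2$. Put
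$$\tilde f=\frac1{\sqrt m}\sum_{k\ge\nu}c_k\sum_iu_i\,\mathcal H_{k-\nu+3}\big(T_i\otimes w_i^{\otimes(k-\nu)}\big).$$

The first term of $T_i$ contributes exactly $f_{>2}$. For the second term, use $\|I\|_F^2=d$, inequality (9) of Lemma B.3, and orthogonality of different degrees:
$$\|\tilde f-f_{>2}\|^2\le\frac{9\kappa}d\sum_{k\ge\nu}(k+1)!\,c_k^2\le\frac{18\kappa}{d}\,\mathbb E\,\sigma'(x_1)^2\le\frac{18\kappa\ell^2}d .$$
This is (3). Three Gaussian integrations by parts in each term, followed by a limit in $L^2$, give
$$\mathbb E_x[F\cdot\tilde f]=\mathbb E_x\langle\nabla^3F,Z\rangle. \tag{6}$$

*Step 2: one term per unit.* For a symmetric matrix $S$, let $T_i[S]\in\mathbb R^d$ be the contraction in two indices, and let
$$Z[S]=m^{-1/2}\sum_i\chi(w_i\cdot x)\,u_iT_i[S]^\top .$$
Identity (7) of Lemma B.1 determines $\nabla^3F$ by polarization. Since $Z$ is symmetric in its three input indices,
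$$\langle\nabla^3F,Z\rangle=\sum_j\Big(v_j\cdot Z[S_j^\ast]g_j+3\langle\nabla v_j,Z[S_j]\rangle\Big).$$

For a matrix field $M(x)$, let $(\delta M)_a=\sum_b(x_b-\partial_b)M_{ab}$ be its Gaussian divergence. If $M$ and $\nabla M$ are square integrable, then
$$\mathbb E_x\langle\nabla v,M\rangle=\mathbb E_x[v\cdot\delta M],\qquad \mathbb E_x|\delta M|^2\le\mathbb E_x\|M\|_F^2+\mathbb E_x\|\nabla M\|_F^2$$
(Nualart, 2006, Proposition 1.3.1). Together with (6), this proves (4) for
$$Y_j=Z[S_j^\ast]g_j+3\,\delta\big(Z[S_j]\big).$$

*Step 3: each term is small.* Lemma B.3 with scalar $z_i=1$ gives, at every $x$,
$$\|Z[S]\|_F\le C\kappa\ell\,m^{-1/2}\|S\|_F .$$
Differentiating $Z$ replaces $\chi(w_i\cdot x)$ by $\chi'(w_i\cdot x)w_i$. The same lemma with $z_i=w_i$ therefore gives the same bound for $\|(\nabla Z)[S]\|_F$. By the product rule,
$$\|\nabla(Z[S_j])\|_F\le C\kappa\ell\,m^{-1/2}\big(\|S_j\|_F+\|\nabla S_j\|_F\big).$$
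Now (2) and the divergence inequality give (5).

*Step 4: degree one.* The target is plain. Add to $\tilde f$ its quadratic part $f_2=c_2m^{-1/2}\sum_iu_i\mathrm{He}_2(w_i\cdot x)$, which preserves (3). Integrate by parts twice and use (8) with $K_j=0$:
$$\mathbb E_x[F\cdot f_2]=\sum_j\mathbb E_x\Big[v_j\cdot\frac{c_2\varphi_j''}{\sqrt m}\sum_iu_i(w_i\cdot g_j)^2\Big].$$
By condition 3 and $|c_2|\le\ell$, the vector paired with $v_j$ has norm at most $\kappa\ell b_j|g_j|^2/\sqrt m$. Adding it to $Y_j$ preserves (4) and (5).

*Step 5: conclusion.* Since $\tilde f$ has only degrees above $q$,
$$2\,\mathbb E[f\cdot\tilde f]-\|\tilde f\|^2=\|f_{>q}\|^2-\|\tilde f-f_{>q}\|^2 .$$

For a noise-free network, $\mathcal E\ge2\,\mathbb E[(f-F)\cdot\tilde f]-\|\tilde f\|^2$. By (4), (5) and Cauchy–Schwarz, $|\mathbb E[F\cdot\tilde f]|\le C\kappa\ell\sqrt{\mathcal B/m}$. With (3), this proves the second claim.

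For a noisy network, put $\Xi=\sum_j\xi_jY_j/\tau_j$. The vector $Y_j$ does not depend on $\xi_j,\dots,\xi_N$. Hence $\mathbb E[\Xi\mid x]=0$, and the summands are orthogonal, so
$$\mathbb E|\Xi|^2=\sum_j\mathbb E|Y_j|^2/\tau_j^2\le C\kappa^2\ell^2\mathcal B/m .$$
Integration by parts in $\xi_j$ gives $\mathbb E[F\cdot\xi_jY_j]=\tau_j\,\mathbb E[v_j\cdot Y_j]$. By (4),
$$\mathbb E\big[F\cdot(\tilde f-\Xi)\big]=0 .$$
Therefore
$$\mathcal E\ge2\,\mathbb E\big[(f-F)\cdot(\tilde f-\Xi)\big]-\mathbb E|\tilde f-\Xi|^2=\|f_{>q}\|^2-\|\tilde f-f_{>q}\|^2-\mathbb E|\Xi|^2,$$
which proves the first claim. ∎

**Discussion.** The gates may use any number of multiplications. A third derivative can nevertheless arise only by passing through a unit, so (4) has just $N$ terms. The noise makes these terms orthogonal, which is why no factor depending on depth appears.

**Proof of Proposition 3.5.** (i) Let $h_j=\sigma(w_j\cdot x)+\eta_j$ for $j\le N$. In the formula for $f$, use $h_j$ for the first $N$ activations, and replace each remaining neuron by its part of degree at most $q$. The result is a polynomial of degree at most $q$ in $y$. Here $|g_j|=1$ and $\nabla g_j=K_j=0$, so $R_j\le C$. Averaging over the independent centered $u_i$ removes all cross terms and leaves the error $((m-N)e_\star+N\tau^2)/m$.

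(ii) Use the units $\sigma(\pm x_a)$ in both the gate and the up bottleneck. Their differences give two copies of $x$, each with additive noise of variance $2\tau^2$ per coordinate.

With $t=w_i\cdot x$, the part of neuron $i$ of degree at most two is $c_0-c_2+t(c_1+c_2t)$ in the plain case and $(c_0+c_1t)(w_i'\cdot x)$ in the GLU case. Each is a constant plus a product of two affine forms, so the gate and a bias can evaluate it on the noisy copies. For $q=1$, use $c_0+c_1t$ and no gate. Call the result $n_i$.

Give the down bottleneck the pre-activations $\pm\sqrt{d/m}\sum_iu_{ia}n_i$ for $a\le d$, and output their activation differences divided by $\sqrt d$. For fixed $\eta$, this output has degree at most $q$ in $x$. Its expected squared distance from $f-f_{>q}$ is $O(\tau^2)$, again because cross terms vanish. This gives the error bound.

The first-layer units have $R_j\le C$. For a down unit, $K_j=\nabla g_j$ is constant in $x$. Both $g_j$ and $K_j$ have the form $\sqrt{d/m}\sum_iu_{ia}A_i$, where the $A_i$ are independent of the $u_i$ and have bounded sixth moments. The Khintchine inequality in Hilbert space and Jensen's inequality bound the sixth moment of such a sum by
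$$C\,\mathbb E\Big(\frac1m\sum_id\,u_{ia}^2\|A_i\|_F^2\Big)^3\le C.\qquad∎$$

**Proof of Theorem 3.6.** Let $s(t)=1/(1+e^{-t})$, so that $\sigma(t)=ts(t)$ and $s'=s(1-s)$. Choose a generic direction $\theta$. Then the numbers $\lambda_i=w_i\cdot\theta$ are linearly independent over $\mathbb Q$, and $w_i'\cdot\theta\ne0$. Choose $a$ with $a\cdot u_i\ne0$ for all $i$. The function $a\cdot f(t\theta)$ equals $tG(t)$ or $t^2G(t)$, where
$$G(t)=\sum_i\alpha_iz_i(t),\qquad z_i(t)=s(\lambda_it),\qquad\alpha_i\ne0 .$$

Along the same line, let $s_j(t)=s(p_j)$ for the network's units. By induction on $j$, the field $\mathbb K=\mathbb R(t,s_1,\dots,s_N)$ contains all units and is closed under differentiation. If $F=f$, it contains $G$ and all its derivatives. Its transcendence degree over $\mathbb R(t)$ is at most $N$. It therefore suffices to show that $G,G',\dots,G^{(m-1)}$ are algebraically independent over $\mathbb R(t)$.

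Exponentials with distinct exponents are linearly independent over $\mathbb R(t)$. Hence the $e^{\lambda_it}$, and so the $z_i$, are algebraically independent over this field. Define $P_0(z)=z$ and $P_{n+1}=z(1-z)P_n'$. Then
$$G^{(n)}=\sum_i\alpha_i\lambda_i^nP_n(z_i).$$
The Jacobian of these polynomials in $z_1,\dots,z_m$ has entries
$$\alpha_i\lambda_i^nP_n'(z_i)=\alpha_i\,z_i^{(n+1)}(t)/z_i'(t),\qquad0\le n<m .$$
Its determinant is $\prod_i(\alpha_i/z_i')$ times the Wronskian of $z_1',\dots,z_m'$. The functions $z_i'=\lambda_iz_i(1-z_i)$ are analytic and linearly independent, so their Wronskian is not identically zero. The Jacobian criterion gives the required algebraic independence, and $N\ge m$ follows. ∎

## B Auxiliary Lemmas

**Lemma B.1.** *For a network of degree at most two, at every $(x,\eta)$ and in every direction $a$,*
$$\partial_a^3F=\sum_j\Big((g_j\cdot a)(a^\top S_j^\ast a)\,v_j+3\,(a^\top S_ja)\,\partial_av_j\Big). \tag{7}$$
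*If $p_{\rm out}$ is affine, then also*
$$\partial_a^2F=\sum_j(a^\top S_ja)\,v_j. \tag{8}$$

*Proof.* We perturb the units so that the whole state moves along a straight line. Let $y(t)=y+tJa$, with unit coordinates $h_j(t)$, and set
$$\eta_j(t)=h_j(t)-\varphi_j\big(p_j(y(t))\big).$$
The network with input $x+ta$ and perturbations $\eta(t)$ then has state exactly $y(t)$. We have
$$p_j(y(t))=p_j(y)+t\,g_j\cdot a+\tfrac12t^2a^\top K_ja,\qquad h_j'(0)=\varphi_j'\,g_j\cdot a .$$
It follows that $\eta_j(0)=\eta_j$ and
$$\eta_j'(0)=0,\qquad\eta_j''(0)=-a^\top S_ja,\qquad\eta_j'''(0)=-(g_j\cdot a)\,a^\top S_j^\ast a .$$
The function $F(x+ta,\eta(t))=p_{\rm out}(y(t))$ has degree at most two in $t$. Its third derivative at zero gives
$$0=\partial_a^3F+\sum_jv_j\,\eta_j'''(0)+3\sum_j(\partial_av_j)\,\eta_j''(0),$$
which is (7). If $p_{\rm out}$ is affine, the second derivative gives $0=\partial_a^2F+\sum_jv_j\eta_j''(0)$, which is (8). ∎

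**Lemma B.2.** *For $\nu\in\{2,3\}$, the function $\chi=\sum_{k\ge\nu}c_k\mathrm{He}_{k-\nu}$ has a $C^1$ version with $|\chi|,|\chi'|\le C\ell$.*

*Proof.* For $0<s<1$ and a standard Gaussian $\gamma$, let
$$\sigma_s(t)=\mathbb E\,\sigma\big(st+\sqrt{1-s^2}\,\gamma\big)=\sum_ks^kc_k\mathrm{He}_k(t).$$
Integration by parts gives, for $n\ge1$,
$$\sigma_s^{(n)}(t)=s^n(1-s^2)^{-(n-1)/2}\,\mathbb E\big[\sigma'\big(st+\sqrt{1-s^2}\,\gamma\big)\mathrm{He}_{n-1}(\gamma)\big].$$
The expectation is at most $\ell\sqrt{(n-1)!}$ in absolute value. Consider
$$\frac1{(\nu-1)!}\int_0^1(1-s)^{\nu-1}s^{-\nu}\sigma_s^{(\nu)}(t)\,ds .$$
Since $\nu-1\ge\nu/2$, the integrand and its $t$-derivative are bounded by $C\ell$. The integral is therefore $C^1$ with the stated bounds. It has the same Hermite coefficients as $\chi$, because
$$\int_0^1(1-s)^{\nu-1}s^{k-\nu}\,ds=\frac{(\nu-1)!\,(k-\nu)!}{k!}.\qquad∎$$

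**Lemma B.3.** *Let the target be $\kappa$-incoherent with $m\le d^2$, and let $z_1,\dots,z_m$ be unit vectors in a Euclidean space. For all $a\in\mathbb R^m$,*
$$\Big\|\sum_ia_i\,u_i\otimes w_i\otimes z_i\Big\|_F\le\sqrt\kappa\,|a|, \tag{9}$$
*and likewise with $w_i'$ in place of $w_i$ for a GLU target. For symmetric $S$ and $|\beta_i|\le1$,*
$$\Big\|\sum_i\beta_i\,u_i\otimes T_i[S]\otimes z_i\Big\|_F\le3\kappa\|S\|_F .$$

*Proof.* Let $G\preceq\kappa I$ be the Gram matrix of $\{u_i\otimes w_i\}$, and let $H$ be that of $\{z_i\}$. The Schur product theorem gives $G\circ H\preceq\kappa I\circ H=\kappa I$, which is (9). The proof for $w_i'$ is the same.

Put $a_i=\langle w_iw_i^\top-I/d,\,S\rangle$, so that $|a|\le\sqrt\kappa\|S\|_F$. For a plain target,
$$T_i[S]=a_iw_i-\tfrac2dSw_i .$$
By (9), the first term contributes at most $\kappa\|S\|_F$. The second is obtained by applying $\frac2dS$ to one index of a tensor of norm at most $\sqrt{\kappa m}$. It contributes at most $2\kappa\|S\|_F$.

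For a GLU target,
$$3\,T_i[S]=a_iw_i'+2(w_i^\top Sw_i')\,w_i-\tfrac2dSw_i' .$$
Condition 2 gives $\sum_i(w_i^\top Sw_i')^2\le\kappa\|S\|_F^2$. The same estimates bound the three contributions by $\kappa\|S\|_F$, $2\kappa\|S\|_F$ and $2\kappa\|S\|_F$. Dividing by 3 finishes the proof. ∎
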